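\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand{\real}{\mathbb{R}}
\newcommand{\dualproj}[1]{\mathbf{P}_{#1}^{\perp}}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bpsi}{\bm{\psi}}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\title{Limits of Preselection in the m$^2$OLS Algorithm:\\ Lower Bounds for Every Sensing Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The modified multiple orthogonal least squares (m$^2$OLS) algorithm lowers the cost of multiple OLS (mOLS) by choosing its $L$ new indices per iteration from a list of the $N$ columns most correlated with the residual. We study what this preselection costs when the $m\times n$ sensing matrix may be designed freely. If $m\ge K\ge 8L$ and $n\ge (N-1)m+m^{50L^2m/K}$, we show that every matrix has a support of size at most $K$ that is never recovered, whatever the amplitudes, the number of iterations and the rule for choosing from the list. We complement this with constructions for noiseless signals whose amplitudes decay sufficiently fast, each to be recovered in no more iterations than it has nonzero entries. For this task, with $L$ fixed and $n\le 2^K$, the optimal number of measurements is $\Theta(K\log n/\log K)$ for every list size between $K$ and $n/(2K^2)$, whereas $LK+1$ measurements suffice for mOLS. Below a small constant multiple of $K\log n/\log K$ measurements, the list must be so long that the published flop count for $K$ iterations is higher for m$^2$OLS than for mOLS.
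\end{abstract}

\begin{IEEEkeywords}
Compressive sensing, m$^2$OLS, preselection, lower bounds, unreachable supports
\end{IEEEkeywords}

\section{Introduction}
In compressive sensing, a vector $\bm x\in\real^n$ with at most $K$ nonzero entries has to be found from $\bm y=\bPhi\bm x$, where $\bPhi\in\real^{m\times n}$ has far fewer rows than columns. Greedy algorithms do this by growing an estimate of the support. Orthogonal matching pursuit (OMP)~\cite{tropp} adds the column most correlated with the current residual, and generalized OMP (gOMP)~\cite{gomp} adds several such columns. Orthogonal least squares (OLS)~\cite{chen} and multiple OLS (mOLS)~\cite{mols} rank the columns by how much each would reduce the residual, which is more expensive. Mukhopadhyay \emph{et al.}~\cite{source} combined the two rules in the m$^2$OLS algorithm. It preselects $N$ columns by correlation and lets the mOLS rule choose $L$ of them. They proved recovery within $K$ iterations under the restricted isometry condition $\delta_{LK+N-L+1}<\sqrt L/(\sqrt{K+L}+\sqrt L)$. In their experiments, m$^2$OLS matched the recovery rate of mOLS at a lower cost, even on strongly correlated matrices.

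Li \emph{et al.}~\cite{li} later gave further sufficient conditions for m$^2$OLS, along with a condition under which its first iteration fails. Counterexamples near the restricted isometry threshold are known for OLS~\cite{wen,kim}, and Somani \emph{et al.}~\cite{somani} proved lower bounds for OMP under restricted strong convexity. Results of this type limit how far a given matrix condition can be relaxed. They leave open whether a better matrix, or more iterations, would let a short list do all that mOLS does. The known lower bounds of order $K\log(n/K)$ that hold for all matrices concern basis pursuit~\cite{fpru} or stable recovery~\cite{doba}, and do not settle this question.

The closest earlier work is that of Soussen \emph{et al.}~\cite{soussen}. They showed that if every $K+1$ columns are linearly independent, then OLS reaches each support of size $K$ for suitable amplitudes. For OMP, they gave a \emph{bad recovery condition} under which a support is not reached in $K$ steps for any amplitudes, and exhibited dictionaries that satisfy it (see also~\cite{unrec}).

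In this paper, we show that when $m$ is small, unreachable supports occur in \emph{every} matrix. They remain unreachable with unlimited iterations, with any rule for choosing from the list, and with lists of size up to almost $n/m$. We then prove that still longer lists are needed if all rapidly decaying signals are to be recovered, each within as many iterations as its sparsity. Three constructions show that these bounds have the right order in ranges that we specify. Finally, we compare the necessary list size with the operation count of~\cite{source}. To our knowledge, the first lower bound is new even for OMP, which is the case $N=L=1$.

\section{Preliminaries}
We follow the notation of~\cite{source}. The columns $\bphi_1,\dots,\bphi_n$ of $\bPhi$ have unit $l_2$ norm, and $\mathcal H=\{1,\dots,n\}$. For $\Lambda\subseteq\mathcal H$, the submatrix with columns in $\Lambda$ is $\bPhi_\Lambda$, and $\dualproj{\Lambda}$ is the orthogonal projector onto the orthogonal complement of its column space. The superscript $t$ denotes transposition. Throughout, $1\le L\le N\le n$ and $K<n$.

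For $\bm r\in\real^m$, let
\[
\theta(\bm r)=\text{the $N$th largest of }|\inprod{\bphi_1}{\bm r}|,\dots,|\inprod{\bphi_n}{\bm r}|.
\]
The function $\theta$ is continuous and satisfies $\theta(c\bm r)=|c|\theta(\bm r)$, but it need not be convex. For $0<\gamma<1$, a vector is \emph{$\gamma$-decaying} if, when its nonzero magnitudes are sorted in decreasing order, each is at most $\gamma$ times the preceding one. We also write
\[
\Gamma=m^{50L^2m/K}.
\]

\section{The Algorithm and the Notions of Recovery}
\begin{table}[ht!]
\centering
\begin{tabular}{lp{10cm}}
\hline
Start & $T^0=\emptyset$, $\bm r^0=\bm y$. Iteration $k+1$ is carried out only if $\bm r^k\ne\bm0$.\\
Preselect & $S^{k+1}$ consists of $N$ indices $j$ with the largest $|\inprod{\bphi_j}{\bm r^k}|$.\\
Identify & $h^{k+1}$ consists of $L$ indices $j\in S^{k+1}$ with the largest scores $|\inprod{\bphi_j}{\bm r^k}|/\norm{\dualproj{T^k}\bphi_j}$, where $0/0=0$.\\
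Update & $T^{k+1}=T^k\cup h^{k+1}$ and $\bm r^{k+1}=\dualproj{T^{k+1}}\bm y$.\\
\hline
\end{tabular}
\caption{The m$^2$OLS iteration of~\cite{source}, with no limit on the number of iterations}
\label{tab:alg}
\end{table}

The algorithm is recalled in Table~\ref{tab:alg}. It is gOMP when $N=L$ and mOLS when $N=n$. By an \emph{arbitrary identification rule} we mean any way of choosing a subset $h^{k+1}\subseteq S^{k+1}$ with at most $L$ elements. Such a rule may even know $\bm x$.

A signal $\bm x$ is \emph{recovered} at iteration $k$ if $T^k$ contains its support and $\bPhi_{T^k}$ has full column rank. In the absence of noise, least squares on $T^k$ then returns $\bm x$. We use two weak notions of success, both for $\bm y=\bPhi\bm x$.
\begin{itemize}
\item A set $T$ is \emph{reachable} if at least one signal with support $T$ is recovered at some iteration of some run. Unlike in~\cite{soussen}, wrong selections are allowed.
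\item The matrix $\bPhi$ has \emph{property $\mathcal D_K$}, for given $N$ and $L$, if there is a $\gamma\in(0,1)$ such that, for each $k\le K$, m$^2$OLS recovers every $\gamma$-decaying signal with $k$ nonzero entries within $k$ iterations, however ties are resolved.
\end{itemize}
The analysis in~\cite{source} proceeds by showing that every iteration adds a true index. Property $\mathcal D_K$ asks for the resulting iteration count only on rapidly decaying signals, with $\gamma$ allowed to depend on $\bPhi$. A lower bound for $\mathcal D_K$ therefore also applies to guarantees of this form for all signals.

\subsection{Lemmas (Existing)}
\begin{lem}[Erd\H{o}s and Rado~\cite{er}]
\label{lem:sunflower}
Among more than $s!\,L^s$ distinct sets of size $s$, there are $L+1$ sets whose pairwise intersections are all equal.
\end{lem}

\begin{lem}[{\cite[Lemma 2.2]{ball}, \cite[Lemma 2.2]{dg}}]
\label{lem:sphere}
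Let $\bphi$ be uniform on the unit sphere of $\real^m$. For a fixed unit vector $\bm v$, a fixed orthogonal projector $\mathbf P$ of rank $p$, and $\tau,\alpha\in(0,1)$,
\[
\Pr\{|\inprod{\bphi}{\bm v}|\ge\tau\}\le2e^{-m\tau^2/2},\qquad
\Pr\{\norm{\mathbf P\bphi}^2\le\alpha p/m\}\le(e\alpha)^{p/2}.
\]
\end{lem}

\begin{lem}[Auerbach's maximal volume argument]
\label{lem:auerbach}
Every nonempty compact subset $C$ of a Euclidean space contains a basis of its span in which all elements of $C$ have coordinates in $[-1,1]$.
\end{lem}
For the last lemma, choose a basis in $C$ of maximal volume and apply Cramer's rule.

\section{Limits of Signal Recovery Using m$^2$OLS}
We begin with a condition under which preselection stops the last true indices, and a condition under which a true index passes both stages.

Call a pair $(Q,W)$ of disjoint subsets of $\mathcal H$ \emph{blocked} if
\begin{equation}
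\label{eq:blocked}
\max_{j\in W}|\inprod{\bphi_j}{\bm r}|\le\tfrac12\theta(\bm r)
\end{equation}
for every $\bm r$ that is orthogonal to all columns in $Q$ and to all but at most $L$ columns in $W$.

\begin{lem}
\label{lem:last}
Let $(Q,W)$ be blocked, and let $\bm y$ and the identification rule be arbitrary. If $Q\subseteq T^k$, $W\not\subseteq T^k$ and $W\subseteq T^{k+1}$, then $\bPhi_{Q\cup W}^t\bm r^k=\bm0$. In particular, this cannot happen when $\bm y$ lies in the column space of $\bPhi_{Q\cup W}$.
\end{lem}
\begin{proof}
At most $L$ elements of $W$ lie outside $T^k$, so \eqref{eq:blocked} applies to $\bm r^k$. Some $j\in W$ belongs to $S^{k+1}$, and hence $\theta(\bm r^k)\le|\inprod{\bphi_j}{\bm r^k}|\le\theta(\bm r^k)/2$. Thus $\theta(\bm r^k)=0$, and \eqref{eq:blocked} gives the first claim. If $\bm y$ lies in the stated column space, then $\norm{\bm r^k}^2=\inprod{\bm r^k}{\bm y}=0$, so iteration $k+1$ would not have taken place.
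\end{proof}

Next, let $0<\beta\le1$ and $0<\mu\le1/2$. For $i\notin\Lambda$ and $\bpsi=\dualproj{\Lambda}\bphi_i$, call the pair $(\Lambda,i)$ \emph{$(\beta,\mu)$-good} if
\begin{align}
\norm{\dualproj{\Lambda\cup\{j\}}\bphi_i}&\ge\beta &&\text{for all }j\ne i,\label{eq:g1}\\
|\inprod{\bphi_j}{\bpsi}|&\le(1-\mu)\norm{\bpsi}^2 &&\text{for all but at most $N-1$ indices }j\ne i.\label{eq:g2}
\end{align}

\begin{lem}
\label{lem:step}
Let $\bm y=\bPhi\bm x$, where $\bm x$ is $\gamma$-decaying with $\gamma\le\mu\beta^2/3$. Let $x_i\ne0$ be the entry of largest magnitude outside $T^k$. If $(T^k,i)$ is $(\beta,\mu)$-good, then $\bm r^k\ne\bm0$ and m$^2$OLS puts $i$ in $h^{k+1}$.
\end{lem}
\begin{proof}
Scale so that $x_i=1$. Then $\bm r^k=\bpsi+\bm z$, where $\eta:=\norm{\bm z}\le\gamma/(1-\gamma)<\mu\beta^2/2$. Also $\beta\le\norm{\bpsi}\le1$. The absolute correlation of $\bphi_i$ with $\bm r^k$ is at least $\norm{\bpsi}^2-\eta$. For an index $j$ satisfying the inequality in \eqref{eq:g2}, it is at most $(1-\mu)\norm{\bpsi}^2+\eta$, which is strictly smaller. Hence $i\in S^{k+1}$.

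The score of $i$ is at least $\norm{\bpsi}-\eta>0$. By \eqref{eq:g1}, the distance from $\bpsi$ to the span of $\dualproj{T^k}\bphi_j$ is at least $\beta$ for $j\ne i$. The score of $j$ is therefore at most
\[
\sqrt{\norm{\bpsi}^2-\beta^2}+\eta\le\norm{\bpsi}-\beta^2/2+\eta<\norm{\bpsi}-\eta.
\]
So $i$ has the strictly largest score.
\end{proof}

Our lower bounds are the following two theorems.

\begin{thm}
\label{thm:unreachable}
Let $m\ge K\ge8L$ and
\begin{equation}
\label{eq:main}
n\ge(N-1)m+\Gamma.
\end{equation}
For every $\bPhi\in\real^{m\times n}$ there is a nonempty set $T$, with $|T|\le K$, for which the following hold under any identification rule, any resolution of ties and any number of iterations.
\begin{enumerate}
\item If $\bm x$ has support $T$ and $\bm y=\bPhi\bm x$, then no $T^k$ contains $T$. In particular, $T$ is not reachable.
\item If $\bm y=\bPhi\bm x+\bm e$, where $\bm x$ is fixed and the noise $\bm e$ has a density, then almost surely no $T^k$ for which $\bPhi_{T^k}$ has full column rank contains $T$.
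\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{thm}
\label{thm:list}
Let $m\ge K\ge8L$ and
\begin{equation}
\label{eq:few}
m\ln m\le\frac{K\ln n}{100L^2}.
\end{equation}
If some $\bPhi\in\real^{m\times n}$ has property $\mathcal D_K$, then
\begin{equation}
\label{eq:list}
N>\frac{n}{8m}\min\left\{\frac KL,\ \frac{\ln n}{\ln(17Lm/K)}\right\}.
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The next theorem supplies the constructions.

\begin{thm}
\label{thm:upper}
The following hold for m$^2$OLS.
\begin{enumerate}
\item[(a)] Let $M=1+\min\{N,K\}$ and $m\ge256(LK+1)\ln n/\ln M$. With probability at least $1-2n^{-(LK+1)}$, a matrix with independent columns uniform on the unit sphere has property $\mathcal D_K$, with $\gamma=1/(33\sqrt M)$.
\item[(b)] Let $b=\lfloor m/(LK+1)\rfloor\ge1$ and $N\ge n/b$. Then some $m\times n$ matrix has property $\mathcal D_K$. In particular, $m=LK+1$ suffices for mOLS.
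\item[(c)] Let $L=1$, $m\ge K+2$ and $N\ge n/(m-K-1)$. Then there is an $m\times n$ matrix for which every set $T$ with $|T|\le K$ is reachable, in $|T|$ iterations.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{cor}
\label{cor:sharp}
Let $K\ge8L$.
\begin{enumerate}
\item[(i)] If $n\le2^K$ and $K\le N\le n/(2K^2)$, the least number $m^*$ of rows of a matrix with property $\mathcal D_K$ satisfies
\[
\frac{K\ln(n/2)}{100L^2\ln K}<m^*\le\left\lceil\frac{256(LK+1)\ln n}{\ln K}\right\rceil.
\]
\item[(ii)] If $m\ge LK+1$, \eqref{eq:few} holds and $n\ge(17Lm/K)^{K/L}$, the least list size $N^*$ for which some matrix has property $\mathcal D_K$ satisfies
\[
\frac{nK}{8Lm}<N^*\le\left\lceil\frac{2n(LK+1)}{m}\right\rceil.
\]
\item[(iii)] If $L=1$, $m\ge K+2$ and \eqref{eq:few} holds, the least list size $N^\circ$ for which some matrix has all sets of size at most $K$ reachable satisfies
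\[
\frac{n-\sqrt n}{m}<N^\circ\le\left\lceil\frac{n}{m-K-1}\right\rceil.
\]
Thus $N^\circ=(1+o(1))\,n/m$ as $m/K\to\infty$ in this range.
\end{enumerate}
\end{cor}
\begin{proof}
The upper bounds follow from the three parts of Theorem~\ref{thm:upper}. For (i), property $\mathcal D_K$ requires $K$ independent columns, so $m\ge K$. If $m$ did not exceed the stated lower bound, then $m\le K^2$. This would give $(N-1)m\le n/2$ and $\Gamma\le K^{100L^2m/K}\le n/2$, and Theorem~\ref{thm:unreachable} would contradict $\mathcal D_K$. In (ii), the minimum in \eqref{eq:list} equals $K/L$. In (iii), \eqref{eq:few} says that $\Gamma\le\sqrt n$, and Theorem~\ref{thm:unreachable} applies whenever $N\le(n-\sqrt n)/m$.
\end{proof}

For fixed $L$, part (i) shows that lengthening the list from $K$ to $n/(2K^2)$ saves at most a constant factor in measurements. Over this whole range, m$^2$OLS needs at least of order $\log n/\log K$ times as many measurements as mOLS. Since Theorem~\ref{thm:unreachable} allows any identification rule, improving the second stage cannot remove this loss.

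Amplitude decay is known to help greedy algorithms. Davenport and Wakin~\cite{dw} exploit it under a constant restricted isometry bound, which requires of order $K\log(n/K)$ rows. Herzet \emph{et al.}~\cite{herzet} exploit it under coherence below $1/K$. Theorem~\ref{thm:upper}(a) uses $O(LK\log n/\log M)$ rows, in exchange for a decay ratio of order $M^{-1/2}$. The case $L=b=1$ of Theorem~\ref{thm:upper}(b) is essentially~\cite[Lemma 3]{soussen}. For signals without decay, Xu~\cite{xu} proved that $N=L=12$ recovers all $K$-sparse vectors in $K$ iterations when $\delta_{25K}\le1/10$, which is possible with $O(K\log(n/K))$ rows. For $24K^2\le n\le2^K$, the argument for (i) shows that no choice of matrix, and no number of extra iterations, can improve this count by more than a factor $O(\log K)$.

The idea of excluding every possible last step comes from the bad recovery condition of~\cite{soussen}, and counting sparse sums in a bounded region is familiar from~\cite{fpru,doba}. The difficulty here is that the columns may occupy arbitrarily many different scales, and $\theta$ is not a norm. We take a maximal volume basis of residuals with $\theta\le1$. In these coordinates every row of the matrix has fewer than $N$ large entries. Counting then gives many sets of columns with nearly equal weighted sums, and Lemma~\ref{lem:sunflower} selects $L+1$ of them that no single iteration can finish.

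\section{Consequence for the Computational Complexities of mOLS and m$^2$OLS}
Let $f\ge2$ be the number of flops for one squared inner product. We use the operation count of~\cite[Sec.~V]{source} and leave out the steps common to both algorithms. Iteration $k+1$ then costs $N(Lkf+2)$ flops for m$^2$OLS, and
\[
(n-L(k+1))(Lf+1)+(n-Lk)\le2nLf
\]
flops for mOLS. Let $C_{\mathrm{m^2OLS}}$ and $C_{\mathrm{mOLS}}$ be the sums of these costs over $k=0,\dots,K-1$.

\begin{cor}
\label{cor:cost}
Let $m\ge K\ge8L$ and $n\le m^K$, and suppose that \eqref{eq:few} holds. If some $m\times n$ matrix has property $\mathcal D_K$, then $N>12.5\,Ln/K$ and $C_{\mathrm{m^2OLS}}>3\,C_{\mathrm{mOLS}}$.
\end{cor}
\begin{proof}
The hypotheses give $100L^2m/K\le\ln n/\ln m\le K$. Hence $K\ge100L^2$, and so $17Lm/K\le m$. Both terms of the minimum in \eqref{eq:list} are therefore at least $100Lm/K$, which proves the bound on $N$. Consequently,
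\[
\frac{C_{\mathrm{m^2OLS}}}{C_{\mathrm{mOLS}}}\ge\frac{NLfK(K-1)/2}{2nLfK}=\frac{N(K-1)}{4n}>\frac{12.5\cdot0.99}{4}>3.\qedhere
\]
\end{proof}

For $K\ge8L$ and $n\le2^K$, the corollary covers the range
\[
LK+1\le m\le\frac{K\ln n}{200L^2\ln K}.
\]
In this range a suitable matrix has property $\mathcal D_K$ for mOLS, while no matrix gives m$^2$OLS both this property and a lower count. The comparison concerns $K$ iterations of the implementation in~\cite{source}. The bound on $N$ does not depend on the implementation.

\section{Conclusion}
We have shown that preselection by correlation has a cost in measurements that no sensing matrix and no identification rule can avoid. For fixed $L$ and rapidly decaying signals, we determined the order of the optimal number of measurements and of the optimal list size in the ranges of Corollary~\ref{cor:sharp}. For $L=1$, we also found the asymptotically exact list size at which unreachable supports can be avoided, when $m/K$ is large and \eqref{eq:few} holds.

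The constants have not been optimized. The lower bounds take effect only when $n$ exceeds a large power of $K$, so they say nothing about the matrix sizes simulated in~\cite{source}. We have not determined the optimal dependence on $L$, or the optimal list size for smaller $n$ than in Corollary~\ref{cor:sharp}(ii). The constructions also do not show that the factor $1/\log K$ is attainable for signals without decay, or for lists of size $K^{o(1)}$.

\appendices
\section{Proofs of Theorem~\ref{thm:unreachable} and Theorem~\ref{thm:list}}
\label{app:lower}

\subsection{Existence of a blocked pair}
We first state the counting step.

\begin{lem}
\label{lem:count}
Let $s\ge2$ and $B\ge1$ be integers, and put $X=12s^2LmB$. Let $\bm v_j\in[-B,B]^m$ for $j\in G$, where $|G|\ge2s^2LX^{2Lm/s}$. Then there is a nonempty $W\subseteq G$, with $|W|\le(L+1)s$, that has the following property.
\begin{itemize}
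\item[(P)] If $\bm a\in[-1,1]^m$ and $\inprod{\bm a}{\bm v_j}\ne0$ for at most $L$ indices $j\in W$, then $|\inprod{\bm a}{\bm v_j}|\le1/2$ for all $j\in W$.
\end{itemize}
\end{lem}
\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}
Note that a union of sets with property (P) again has property (P).

\begin{lem}
\label{lem:pair}
Let $m\ge K\ge8L$ and $s=\lfloor K/(4L)\rfloor$. Suppose that, for some integer $d$ with $0\le d\le s$,
\begin{equation}
\label{eq:pair}
\left(n-\frac{(N-1)m}{d+1}\right)\left(\frac{s}{em}\right)^d\ge\Gamma.
\end{equation}
Then every $\bPhi\in\real^{m\times n}$ has a blocked pair $(Q,W)$ with $|Q|+|W|\le K$ and $|W|>L|Q|$. If $d=0$, one can take $Q=\emptyset$.
\end{lem}
\begin{proof}
Since $K/(4L)\ge2$, we have $s\ge2$ and $s\ge K/(6L)$. Fix a positive integer $\rho$.

\textbf{Step 1 (Choice of coordinates).} The set
\[
\mathcal R_\rho=\{\bm r\in\real^m:\theta(\bm r)\le1,\ \norm{\bm r}\le\rho\}
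\]
is compact and contains the unit ball. By Lemma~\ref{lem:auerbach}, it contains a basis $\bm u_1,\dots,\bm u_m$ such that every $\bm r\in\mathcal R_\rho$ equals $\sum_la_l\bm u_l$ with $\bm a\in[-1,1]^m$. Put $\bm c_j=(\inprod{\bphi_j}{\bm u_l})_{l=1}^m$, so that
\begin{equation}
\label{eq:coord}
\inprod{\bphi_j}{\bm r}=\inprod{\bm a}{\bm c_j}.
\end{equation}
Call an entry of $\bm c_j$ \emph{large} if its magnitude exceeds $1$. Since $\theta(\bm u_l)\le1$, at most $N-1$ of the vectors $\bm c_j$ have a large $l$th entry. Hence at least $n-(N-1)m/(d+1)$ of them have at most $d$ large entries.

\textbf{Step 2 (Confining the large entries).} If $d=0$, let $U=\emptyset$. Otherwise, let $U$ be a uniformly random subset of $\{1,\dots,m\}$ of size $s$. It contains any given set of at most $d$ coordinates with probability at least
\[
\binom sd\Big/\binom md\ge\left(\frac{s}{em}\right)^d.
\]
In either case, by \eqref{eq:pair}, we can fix $U$ so that the set $G$ of indices $j$ for which all large entries of $\bm c_j$ lie in $U$ has $|G|\ge\Gamma$.

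\textbf{Step 3 (Eliminating the large entries).} Apply Lemma~\ref{lem:auerbach} to the restrictions to $U$ of the vectors $\bm c_j$, $j\in G$. This gives a set $Q\subseteq G$ with $|Q|\le|U|\le s$, and coefficients $|\lambda_{jq}|\le1$, such that
\[
\bm v_j=\bm c_j-\sum_{q\in Q}\lambda_{jq}\bm c_q
\]
vanishes on $U$ for all $j\in G$. (If $U$ is empty or all the restrictions are zero, then $Q=\emptyset$.) The other entries of $\bm v_j$ have magnitude at most $B:=s+1$. By \eqref{eq:coord},
\begin{equation}
\label{eq:coord2}
\inprod{\bphi_j}{\bm r}=\inprod{\bm a}{\bm v_j}\qquad\text{for }j\in G,\ \bm r\in\mathcal R_\rho,\ \bPhi_Q^t\bm r=\bm0.
\end{equation}

\textbf{Step 4 (Choice of $W$).} In Lemma~\ref{lem:count} we now have $X\le24s^3Lm\le K^3m\le m^4$. Therefore
\[
2s^2LX^{2Lm/s}\le\frac{K^2}{8}\,m^{48L^2m/K}\le\frac{\Gamma}{8}\le\Gamma-K.
\]
The lemma thus applies to $G$ even after any $K$ of its elements are removed. Use it repeatedly to extract disjoint sets with property (P) from $G\setminus Q$, and stop as soon as their union $W$ has more than $Ls$ elements. Then $|W|>L|Q|$, and
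\[
|Q|+|W|\le s+Ls+(L+1)s\le4Ls\le K,
\]
which also justifies each extraction. Let $\bm r\in\mathcal R_\rho$ be orthogonal to the columns in $Q$ and to all but at most $L$ columns in $W$. By \eqref{eq:coord2} and (P),
\begin{equation}
\label{eq:half}
\max_{j\in W}|\inprod{\bphi_j}{\bm r}|\le1/2.
\end{equation}

\textbf{Step 5 (Removing the norm bound).} There are finitely many pairs $(Q,W)$, so one pair occurs for infinitely many $\rho$. For this pair, \eqref{eq:half} holds for every $\bm r$ that has the stated orthogonality and satisfies $\theta(\bm r)\le1$. Scaling gives \eqref{eq:blocked} when $\theta(\bm r)>0$. When $\theta(\bm r)=0$, \eqref{eq:half} applies to all multiples of $\bm r$, so its left side is zero and \eqref{eq:blocked} holds again.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unreachable}}
Condition \eqref{eq:main} is \eqref{eq:pair} with $d=0$. Lemma~\ref{lem:pair} gives a blocked pair $(\emptyset,T)$ with $1\le|T|\le K$. The first claim follows from Lemma~\ref{lem:last}, applied to the first iteration at which $T$ would be contained in the estimate.

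For the second claim, suppose that some estimate with independent columns contains $T$. Let $T^{k+1}$ be the first estimate containing $T$; its columns are also independent. For $i\in T\setminus T^k$, we have $\dualproj{T^k}\bphi_i\ne\bm0$, and Lemma~\ref{lem:last} gives $\inprod{\dualproj{T^k}\bphi_i}{\bm y}=0$. Hence $\bm y$ lies in one of finitely many hyperplanes determined by $\bPhi$. This event has probability zero.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:list}}
We first show that a matrix with property $\mathcal D_K$ has no blocked pair $(Q,W)$ with $|Q|+|W|\le K$ and $|W|>L|Q|$. Suppose that it has one, and put $q=|Q|$. Let $\gamma$ be as in $\mathcal D_K$, and take $\gamma$-decaying vectors $\bm x'$ and $\bm x''$ with supports $Q$ and $W$. For small $\epsilon>0$, the signal $\bm x_\epsilon=\bm x'+\epsilon\bm x''$ is $\gamma$-decaying. Fix one run for each such $\epsilon$. It recovers $\bm x_\epsilon$, and it takes more than $q$ iterations because $|W|>Lq$.

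Along some sequence $\epsilon\to0$, the sets $S^l$ and $h^l$, $1\le l\le q$, do not depend on $\epsilon$. For a fixed current estimate, the conditions defining these sets are non-strict inequalities between continuous functions of $\bm y$. They therefore also hold for the limit $\bm y=\bPhi\bm x'$. In other words, the same sets form a valid run for $\bm x'$ until its residual vanishes or $q$ iterations are completed. Property $\mathcal D_K$, applied to $\bm x'$, gives $Q\subseteq T^q$.

Now fix $\epsilon$ in this sequence, and let $T^{k+1}$ be the first estimate containing $Q\cup W$. Since $k\ge q$, we have $Q\subseteq T^k$, and hence $W\not\subseteq T^k$. This contradicts Lemma~\ref{lem:last}.

It follows that \eqref{eq:pair} fails for every $0\le d\le s$. Take
\[
d=\min\left\{s,\ \left\lfloor\frac{\ln n}{4\ln(em/s)}\right\rfloor\right\},
\]
so that $(s/(em))^d\ge n^{-1/4}$. By \eqref{eq:few}, $\Gamma\le\sqrt n$ and $n\ge16$. If $(N-1)m/(d+1)\le n/2$, the left side of \eqref{eq:pair} would be at least $n^{3/4}/2\ge\sqrt n\ge\Gamma$. Hence $N>(d+1)n/(2m)$. Finally, $s+1>K/(4L)$ and $em/s\le6eLm/K\le17Lm/K$, so
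\[
d+1>\frac14\min\left\{\frac KL,\ \frac{\ln n}{\ln(17Lm/K)}\right\}.
\]
This proves \eqref{eq:list}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:count}}
\label{app:count}
We first choose vectors $\bm w_1,\dots,\bm w_s\in\real^{2L}$ such that $\sum_p\norm{\bm w_p}^2\le4Ls$, and such that each of them is at distance at least $1/s$ from the span of any $L-1$ or fewer of the others. Take independent standard Gaussian vectors. By Markov's inequality, the first requirement fails with probability at most $1/2$. The second involves at most $s^L$ distances. Conditionally on the other vectors, each distance is the norm of a standard Gaussian vector of dimension at least $L+1$. It is below $1/s$ with probability at most $(\sqrt{2/\pi}/s)^{L+1}$. So the second requirement fails with probability at most $2/(\pi s)<1/2$, and suitable vectors exist.

Take disjoint subsets $G_1,\dots,G_s$ of $G$, each of size $\lfloor|G|/s\rfloor>sLX^{2Lm/s}$. To each set $A=\{j_1,\dots,j_s\}$ with $j_p\in G_p$, assign the matrix
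\[
\bm Z(A)=\sum_{p=1}^s\bm w_p\bm v_{j_p}^t\in\real^{2L\times m}.
\]
By the Cauchy--Schwarz inequality, its entries lie in $[-2Bs\sqrt L,\,2Bs\sqrt L]$. Divide this interval into $X$ pieces of length $1/(3sm\sqrt L)$. This divides the possible matrices into $X^{2Lm}$ cells. If $\bm Z(A)$ and $\bm Z(A')$ lie in the same cell, then for all $\bm a\in[-1,1]^m$,
\begin{equation}
\label{eq:cell}
\norm{(\bm Z(A)-\bm Z(A'))\bm a}\le\frac{\sqrt{2L}}{3s\sqrt L}<\frac1{2s}.
\end{equation}

There are more than $(sL)^sX^{2Lm}\ge s!\,L^sX^{2Lm}$ sets $A$, so some cell receives more than $s!\,L^s$ of them. By Lemma~\ref{lem:sunflower}, this cell contains distinct sets $A_0,\dots,A_L$ whose pairwise intersections all equal one set $Y$. The sets $A_l\setminus Y$ are nonempty and pairwise disjoint. Let $W$ be their union, so that $|W|\le(L+1)s$.

Let $\bm a$ be as in (P). At least one of the $L+1$ sets $A_l\setminus Y$ contains no $j$ with $\inprod{\bm a}{\bm v_j}\ne0$; say it is $A_0\setminus Y$. For any other $A_l=\{j_1,\dots,j_s\}$, the terms indexed by $Y$ cancel, and
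\[
(\bm Z(A_l)-\bm Z(A_0))\bm a=\sum_{p:\,j_p\notin Y}\inprod{\bm a}{\bm v_{j_p}}\bm w_p.
\]
This sum has at most $L$ nonzero terms. By the choice of the $\bm w_p$, its norm is at least $|\inprod{\bm a}{\bm v_{j_p}}|/s$ for each $j_p\notin Y$. Together with \eqref{eq:cell}, this proves (P).\hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
Put $R=LK+1$. Suppose that any $R$ or fewer columns are independent, and that all pairs $(\Lambda,i)$ with $|\Lambda|\le L(K-1)$ are $(\beta,\mu)$-good. By Lemma~\ref{lem:step}, every iteration on a $(\mu\beta^2/3)$-decaying $K$-sparse signal then adds the largest missing entry. So $\mathcal D_K$ holds with $\gamma=\mu\beta^2/3$. We use this in (a) and (b).

\subsection{Random matrices}
Let $\beta^2=1/(2e\sqrt M)$ and $\mu=1/2$. There are at most $n^R$ pairs $(\Lambda,i)$ with $i\notin\Lambda$ and $|\Lambda|\le R-1$. Fix one, and put $\bpsi=\dualproj{\Lambda}\bphi_i$.

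Since $n\ge M$, we have $m\ge2R$, so $\dualproj{\Lambda}$ has rank $p\ge m/2$. Condition on $\bPhi_\Lambda$ and apply Lemma~\ref{lem:sphere} with $\alpha=\beta^2m/p\le2\beta^2$. This gives
\[
\Pr\{\norm{\bpsi}<\beta\}\le(2e\beta^2)^{m/4}=M^{-m/8}\le n^{-32R}.
\]

The columns outside $\Lambda\cup\{i\}$ are independent of each other and of $\bpsi$. By Lemma~\ref{lem:sphere}, the probability that at least $M-1$ of them satisfy $|\inprod{\bphi_j}{\bpsi}|>\beta\norm{\bpsi}/2$ is at most $(2ne^{-m\beta^2/8})^{M-1}$. Using $\ln M\le2\sqrt M/e$ and $M\ge2$, we find
\[
(M-1)\frac{m\beta^2}{8}\ge\frac{16(M-1)R\ln n}{e\sqrt M\ln M}\ge\frac{8(M-1)R\ln n}{M}\ge4R\ln n.
\]
Also $(2n)^{M-1}\le n^{2R}$. This probability is therefore at most $n^{-2R}$.

By a union bound, with probability at least $1-2n^{-R}$ neither event occurs for any pair. In that case, any $R$ or fewer columns are independent, and \eqref{eq:g1} holds whenever $|\Lambda|\le L(K-1)$. Condition \eqref{eq:g2} holds because $\beta\norm{\bpsi}/2\le\norm{\bpsi}^2/2$ and $M-1\le N$. Finally, $\mu\beta^2/3=1/(12e\sqrt M)\ge1/(33\sqrt M)$. This proves (a).

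\subsection{Orthogonal blocks}
Split $\mathcal H$ into $b$ groups of size at most $N$, and place the groups in mutually orthogonal subspaces of dimension $R$. Within each group use normalized Vandermonde columns with distinct nodes. Any $R$ or fewer columns of the resulting matrix are independent. Since there are finitely many pairs with $|\Lambda|\le L(K-1)$, \eqref{eq:g1} holds for all of them with a common $\beta>0$. The vector $\dualproj{\Lambda}\bphi_i$ stays in the subspace of the group of $i$, so it is orthogonal to all columns in other groups. Thus \eqref{eq:g2} holds with $\mu=1/2$. This proves (b).

\subsection{Columns on increasing scales}
Put $b=m-K-1$ and $c(j)=\lceil j/N\rceil\in\{1,\dots,b\}$. Choose points $\bm g_1,\dots,\bm g_n$ in the unit ball of $\real^K$, any $K+1$ of which are affinely independent; points on a scaled moment curve will do. With $\bm e_1,\dots,\bm e_b$ the standard basis of $\real^b$, define
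\[
\bm v_j=(\tau_j\bm e_{c(j)},\,\bm g_j)\in\real^{m-1},\qquad
\bphi_j=\frac{(1,\,\epsilon\bm v_j)}{\sqrt{1+\epsilon^2\norm{\bm v_j}^2}}\in\real^m.
\]
For any numbers $\tau_j$ and any $\epsilon>0$, every $K+1$ columns are independent.

For a nonempty set $\Lambda$ with $|\Lambda|<K$, let $q=\min\Lambda$, and let $V_\Lambda$ be the span of the vectors $\bm v_l-\bm v_q$, $l\in\Lambda$. Let $\bm p_j^\Lambda$ be the projection of $\bm v_j-\bm v_q$ onto $V_\Lambda^\perp$. By affine independence, $V_\Lambda$ contains no nonzero vector whose last $K$ coordinates vanish. Hence, if $i>\max\Lambda$, then $\norm{\bm p_i^\Lambda}\to\infty$ as $\tau_i\to\infty$. We may therefore set $\tau_1=1$ and choose $\tau_2,\tau_3,\dots$ successively so that
\begin{equation}
\label{eq:growth}
\norm{\bm p_i^\Lambda}>1+2\max_{l<i}\norm{\bm v_l}\qquad\text{for all such $\Lambda$ with }\max\Lambda<i.
\end{equation}

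Fix such a pair $(\Lambda,i)$ and drop the superscript. If $j<i$, then $\norm{\bm p_j}\le2\max_{l<i}\norm{\bm v_l}$. If $c(j)>c(i)$, then coordinate $c(j)$ of $\bm p_i$ is zero, because $\bm p_i$ is a combination of $\bm v_1,\dots,\bm v_i$. In this case,
\[
|\inprod{\bm p_j}{\bm p_i}|=|\inprod{(\bm0,\bm g_j)-\bm v_q}{\bm p_i}|\le(1+\norm{\bm v_q})\norm{\bm p_i}.
\]
In both cases, \eqref{eq:growth} gives
\begin{equation}
\label{eq:strict}
|\inprod{\bm p_j}{\bm p_i}|<\norm{\bm p_i}^2.
\end{equation}
The remaining indices $j\ne i$ have $c(j)=c(i)$, and there are at most $N-1$ of them.

The column space of $\bPhi_\Lambda$ is spanned by $(1,\epsilon\bm v_q)$ and $\{0\}\times V_\Lambda$. As $\epsilon\to0$, its projector converges to the projector onto $\real\times V_\Lambda$. Since $(1,\epsilon\bm v_j)-(1,\epsilon\bm v_q)=\epsilon(0,\bm v_j-\bm v_q)$, it follows that
\[
\epsilon^{-1}\dualproj{\Lambda}\bphi_j\longrightarrow(0,\bm p_j).
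\]
There are finitely many inequalities \eqref{eq:strict}. So, for a small fixed $\epsilon$, condition \eqref{eq:g2} holds with a common $\mu\in(0,1/2]$ for all the pairs considered. After decreasing $\mu$ if necessary, it also holds for $\Lambda=\emptyset$, since the columns have unit norm and no two are parallel. Condition \eqref{eq:g1} holds with a common $\beta>0$, since every $K+1$ columns are independent.

Given $T$ with $|T|\le K$, take a $(\mu\beta^2/3)$-decaying signal with support $T$ whose magnitudes decrease as the index increases. By Lemma~\ref{lem:step}, m$^2$OLS with $L=1$ selects the elements of $T$ in increasing order. This proves (c).\hfill$\square$

\end{document}
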